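# EXACT ORDERS OF HIGH ORDER VARIATIONS OF REACHABLE SETS

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider smooth control-affine systems at an equilibrium, with any number of inputs and with controls in a cube. We prove that the finite values of the exact order of a nonzero variation of the reachable map, and of the order of small time local controllability, are precisely $1,2,3$ and all real numbers $\ge 4$. Each value occurs for a polynomial system of degree at most four in dimension at most five. We also prove that every bounded semialgebraic function whose sublevel sets are closed convex cones is, up to an additive constant, the order function of a controllable polynomial system restricted to a subspace. In particular a single polynomial system may have a continuum of exact orders.

**Key words** High order variation, reachable set, small time local controllability, minimal time function, Hölder exponent, semialgebraic set.

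## 1 Introduction

The high order variations of Frankowska [9], [10] measure how fast a map expands in a given direction. Their order determines the Hölder exponent in the corresponding inverse function theorem. A basic example is the reachable map of the control system

$$x'=f_0(x)+\sum_{i=1}^m u_i(t)f_i(x),\qquad u(t)\in[-1,1]^m,\qquad f_0(0)=0, \tag{1}$$

where the $f_i$ are $C^\infty$ vector fields near $0\in\mathbb R^n$ and the controls are measurable. Let $R(t)$ be the set reachable from zero at time $t$ and let $B$ be the closed unit ball. By [9, Example 4], for every real $k>0$ the $k$-th order variation of $R$ at $(0,0)$ is

$$R^k=\liminf_{t\to0+}\frac{R(t)}{t^k}=\{v \mid \operatorname{dist}(t^kv,R(t))=o(t^k)\}.$$

Applied to $R$, the inverse function theorem [9, Corollary 5.6] (see also [10]) reads as follows.

**Theorem 1.1 (Frankowska)** *Let $k\ge1$. If the convex cone generated by $R^k$ is $\mathbb R^n$, then*

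$$\exists\, c>0 \ \text{ such that }\ c\,t^kB\subset R(t)\ \text{ for all small } t>0. \tag{2}$$

We call $\operatorname{ord}(v)=\inf\{k\mid v\in R^k\}$ the *exact order* of $v$. We call the infimum $k^*$ of the exponents satisfying (2) the *order of the system*. The theory of [9] admits every real $k$, whereas the Taylor expansion of (1) is graded by integers. This raises two questions.

i) Which real numbers are exact orders?

ii) How can the exact order depend on the direction within one system?

In the classical cases $k^*$ is an integer. It is the controllability index for a controllable linear system, and the degree of nonholonomy for a bracket generating system without drift [4]. First and second order conditions are well understood (see [2] and its references). Beyond them, variations built from Lie brackets or by fast switching give upper bounds for the order (see [16], [14], [15] and, for recent results, [3]). Jafarpour [13] characterized (2), for integer $k$ and analytic data, in terms of variations, and proved that it persists under perturbations of higher order. Whether controllability forces $k^*<\infty$ is a separate question, due to Agrachev [1], which we do not discuss.

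We know of no published example of a smooth system of irrational order, and of no result on orders between 3 and 4. The answer to i) turns out to have a discrete part and a continuous part.

**Theorem 1.2** *As (1) runs over all smooth systems, with $n$ and $m$ arbitrary, the set of finite values of $k^*$ and the set of finite values of $\operatorname{ord}(v)$, $v\neq0$, are both equal to*

$$\{1,2,3\}\cup[4,\infty).$$

*Each of these values is attained by a polynomial system of degree at most four with $n\le5$ and $m\le 8$.*

For instance, we give a cubic system with rational coefficients whose order is the transcendental number $4+\ln 2/\ln(9/2)$.

Concerning ii), the calculus of [9] implies that the sublevel sets of $\operatorname{ord}$ are closed convex cones. Theorem 5.1 shows that, for bounded semialgebraic functions on a subspace and up to an additive constant, there is no other restriction, even for polynomial systems.

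The gaps come from homogeneous approximation, in the sense of [12], [4]. An effect of order less than 4 is already produced by the approximation of weight three, and can therefore be reproduced on every smaller time scale.

In our examples one coordinate accumulates a sum of squares, which acts as a penalty. Motions free of penalty preserve a quantity of the form $|x|^\mu|y|$, where $\mu$ depends on the coefficients of the system and not on its degree. A small gain can outweigh the penalty only if the trajectory follows a level set of this quantity through many scales, and so $\mu$ enters the order. A square competing with a term of higher degree is a familiar device from Kawski's example [14]. In sub-Riemannian geometry, a squared polynomial constraint is used in [6] to impose a fractional power law on a curve.

Section 2 collects elementary properties of the order. Section 3 treats orders below 4 and Section 4 orders above 4, which together prove Theorem 1.2. Question ii) is answered in Section 5. Two applications are given in Section 6.

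## 2 The order function of a control system

For small $t$ the sets $R(t)$ are compact and $R$ has a closed graph. They increase with $t$, because a trajectory may wait at zero. The letters $c,C$ denote positive constants which may change from line to line, and $\mathbb R_+=[0,\infty)$.

**Definition 2.1** *The order function and the order of (1) are*

$$\operatorname{ord}(v)=\inf\{k>0\mid v\in R^k\},\qquad k^*=\inf\{k>0\mid (2)\text{ holds}\},$$

*with $\inf\emptyset=\infty$.*

A system of finite order is small time locally controllable. From [9, Propositions 2.4 and 2.5] we use the following facts:

$$R^k \text{ is closed},\qquad \mathbb R_+R^k\text{ is a convex cone},\qquad \mathbb R_+R^k\subset R^{k'}\ \text{ for } k<k'. \tag{3}$$

Since $R(t)\subset CtB$, we have $R^k=\{0\}$ for $k<1$.

**Proposition 2.2** *For every $k>0$ the set $\{v\mid\operatorname{ord}(v)\le k\}$ is a closed convex cone. Moreover, for every basis $v_1,\dots,v_n$ of $\mathbb R^n$,*

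$$k^*=\max_v\ \operatorname{ord}(v)=\max_{i,\pm}\ \operatorname{ord}(\pm v_i).$$

**Proof** By (3) the set in question equals both $\bigcap_{k'>k}R^{k'}$ and $\bigcap_{k'>k}\mathbb R_+R^{k'}$. It is therefore a closed convex cone, and the two maxima coincide. If $k$ exceeds them, Theorem 1.1 gives $k^*\le k$. Conversely, (2) implies $cB\subset R^k$, so that $\operatorname{ord}\le k$ everywhere. $\square$

**Example 1. Chains of integrators**

For $x_1'=u$, $x_2'=x_1,\dots,x_n'=x_{n-1}$ we have $R(t)=\operatorname{diag}(t,\dots,t^n)R(1)$, and $R(1)$ is a compact neighborhood of zero. Hence $k^*=n$.

**Example 2. Lipschitz data**

Let $k\ge2$ be real and consider $x'=u$, $z'=|x|^{k-2}x$. The same scaling argument shows that the order is $k$. So for the Lipschitz inclusions of [9] any exponent $k\ge 2$ can be written into the data. This is why we ask i) and ii) for smooth and polynomial systems.

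## 3 Orders smaller than four

**Theorem 3.1 (Gap Theorem)** *For every system (1), every $j\in\{1,2,3\}$ and every $k\in(j,j+1)$,*

$$R^k=\overline{\mathbb R_+R^j}.$$

**Corollary 3.2** *If $v\ne0$ and $\operatorname{ord}(v)<4$, then $\operatorname{ord}(v)\in\{1,2,3\}$. If $k^*<4$, then $k^*\in\{1,2,3\}$ and (2) holds with $k=k^*$.*

**Proof** The set $R^k$ is trivial for $k<1$ and constant on each interval $(j,j+1)$, $j=1,2,3$. This gives the first claim, and Proposition 2.2 then gives $k^*=j\in\{1,2,3\}$. In that case the convex cone $\mathbb R_+R^j$ is dense, hence equal to $\mathbb R^n$, and Theorem 1.1 applies. $\square$

We prepare the proof of the theorem by a choice of coordinates. Put $e_i=f_i(0)$, so that $e_0=0$, and

$$V_1=\operatorname{span}\{e_i\},\qquad V_2=V_1+\operatorname{span}\{[f_i,f_j](0)\mid 0\le i,j\le m\},$$

where $[f_i,f_j](0)=Df_j(0)e_i-Df_i(0)e_j$. Take the orthogonal decomposition $\mathbb R^n=W_1\oplus W_2\oplus W_3$ with $W_1=V_1$ and $W_1\oplus W_2=V_2$. Let $\pi_1,\pi_2,\pi_3$ be the projections. We may assume that

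$$\pi_3Df_j(0)W_1=\{0\},\qquad j=0,\dots,m. \tag{4}$$

Indeed, the vectors $H_{ij}=\pi_3Df_j(0)e_i$, $0\le i,j\le m$, are symmetric in $i,j$ by the definition of $V_2$. Also $\sum_i\alpha_ie_i=0$ implies $\sum_i\alpha_iH_{ij}=0$. Hence $H_{ij}=H(e_i,e_j)$ for a symmetric bilinear map $H:W_1\times W_1\to W_3$. The change of variables $x\mapsto x-\frac12H(\pi_1x,\pi_1x)$ yields (4). It is tangent to the identity, so it changes none of $R^k$, $V_1$, $V_2$.

Let $\delta_\lambda=\lambda\pi_1+\lambda^2\pi_2+\lambda^3\pi_3$ and write $x_l=\pi_lx$. By (4) and Taylor's formula, as $\lambda\to0+$ and uniformly on bounded sets,

$$\lambda\,\delta_\lambda^{-1}f_j(\delta_\lambda x)=\hat f_j(x)+O(\lambda),\qquad \hat f_j(x)=e_j+A_jx_1+Q_j(x_1)+L_jx_2 .$$

Here $A_j=\pi_2Df_j(0)|_{W_1}$, the map $Q_j:W_1\to W_3$ is quadratic, and $L_j:W_2\to W_3$ is linear. We call the system with vector fields $\hat f_j$ the *truncated system*.

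Denote by $x(T;a,u)$ and $\hat x(T;a,u)$ the solutions at time $T$ of the original and the truncated system starting at $a$. Put $u^\lambda(t)=u(t/\lambda)$. The truncated system is homogeneous:

$$\hat x(\lambda T;\delta_\lambda a,u^\lambda)=\delta_\lambda\hat x(T;a,u). \tag{5}$$

It is also triangular, so its solutions are bounded for bounded $a$ and $T$. Gronwall's lemma, applied to $\delta_\lambda^{-1}x(\lambda\,\cdot)$, then gives

$$x(\lambda T;\delta_\lambda a,u^\lambda)=\delta_\lambda\big(\hat x(T;a,u)+O(\lambda)\big) \tag{6}$$

uniformly for bounded $a$, bounded $T$ and all controls $u$.

**Lemma 3.3** *There exists $K>0$ such that the following holds for all small $\sigma>0$ and all $a\in V_2$ with $|\pi_1a|\le\sigma$, $|\pi_2a|\le\sigma^2$.*

*i) The truncated system can be steered from $a$, in time at most $K\sigma$, to a point of $W_3$ of norm at most $K\sigma^3$.*

*ii) For every $b\in\sigma B$, system (1) can be steered from $a+b$, in time at most $K\sigma$, to a point within distance $K\sigma(\sigma^2+|b|)$ of $b$.*

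**Proof** i) By (5) it suffices to treat $\sigma=1$. The first two components of the truncated system satisfy

$$x_1'=\sum_{i=1}^m u_ie_i,\qquad x_2'=A_0x_1+\sum_{i=1}^m u_iA_ix_1 .$$

A constant control brings $x_1$ to zero in bounded time. Let $S\subset W_2$ be the set of increments of $x_2$ along trajectories on which $x_1$ starts and ends at zero. By concatenation and (5), $S$ is a convex cone.

Using $u_i=\pm1$ and then $u_i=\mp1$, each for unit time and with the other controls zero, gives the increment $\pm A_0e_i=\pm\pi_2[f_i,f_0](0)$. Thus $A_0W_1\subset S$. The sequence $u_i=1$, $u_j=1$, $u_i=-1$, $u_j=-1$ gives

$$A_je_i-A_ie_j=\pi_2[f_i,f_j](0)$$

plus an element of $A_0W_1$. Exchanging $i$ and $j$ gives the opposite sign. Therefore $S=W_2$. By dilating and concatenating finitely many fixed loops we obtain any bounded increment in bounded time. Meanwhile $x_3$ stays bounded.

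ii) First let $b=0$. By (6), the control found in i) steers (1) from $a$ to a point $a'$ with $\pi_1a'=O(\sigma^2)$ and $a'-\pi_1a'=O(\sigma^3)$. A constant control acting for a time $O(\sigma^2)$ then displaces the state by $-\pi_1a'+O(\sigma^4)$. The final point is $O(\sigma^3)$.

Now use the same control from $a+b$. The difference $\Delta$ of the two trajectories satisfies $\Delta(0)=b$ and $|\Delta'|\le C|\Delta|$. Its final value is therefore $b+O(\sigma|b|)$. $\square$

**Proof (of Theorem 3.1)** The inclusion $\overline{\mathbb R_+R^j}\subset R^k$ follows from (3).

By (6), $\pi_lR(t)\subset Ct^lB$ for $l=1,2,3$. Hence $R^k\subset V_1$ for $k<2$ and $R^k\subset V_2$ for $k<3$. Constant controls show that $V_1\subset\mathbb R_+R^1$. If $v\in V_2\cap B$, then Lemma 3.3 ii) with $b=-a=\sigma^2v$ gives a point $\sigma^2v+O(\sigma^3)$ of $R(K\sigma)$. Thus $V_2\subset\mathbb R_+R^2$. This settles the cases $j=1,2$.

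Let now $3<k<4$ and $v\in R^k$. For each small $t$ choose a control $u$ on $[0,1]$ with $x(t;0,u^t)=t^k(v+o(1))$. By (6), the point $p=\hat x(1;0,u)$ equals $t^k\delta_t^{-1}(v+o(1))+O(t)$. Since $3<k<4$, this means that

$$\pi_1p=O(t),\qquad \pi_2p=O(t),\qquad \pi_3p=t^{k-3}(\pi_3v+o(1)).$$

Apply Lemma 3.3 i) to $a=\pi_1p+\pi_2p$ with $\sigma=C\sqrt t$, and recall that the $\hat f_j$ do not depend on $x_3$. We obtain an extension $\bar u$ of $u$ to an interval $[0,T]$ such that

$$p_t:=\hat x(T;0,\bar u)\in W_3,\qquad p_t=\pi_3p+O(t^{3/2})=t^{k-3}(\pi_3v+o(1)). \tag{7}$$

Fix $t$ for the moment and let $\lambda\to0+$. By (6), $x(\lambda T;0,\bar u^\lambda)=a+b$, where

$$a\in V_2,\qquad \pi_1a=O(\lambda^2),\qquad\pi_2a=O(\lambda^3),\qquad b=\lambda^3p_t+O(\lambda^4).$$

Lemma 3.3 ii) with $\sigma=C\lambda^{3/2}$ gives a point $\lambda^3p_t+O(\lambda^4)$ of $R((T+1)\lambda)$. Hence $p_t\in\mathbb R_+R^3$.

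Letting $t\to0+$ in (7), we get $\pi_3v\in\overline{\mathbb R_+R^3}$. This convex cone also contains $V_2$, so it contains $v$. $\square$

## 4 Orders greater than four

Fix real numbers $1<r\le s$ and $p\in\{1,2\}$, and put $\mu=\ln s/\ln r\ge1$. We use eight controls $a_j,b_j\in[0,1]$, $j=1,\dots,4$, and write

$$v_j=a_j-b_j,\qquad w_j=a_j+b_j .$$

Consider the following system in $\mathbb R^5$:

$$\begin{cases}x_1'=v_1,\qquad x_2'=v_2,\qquad y_1'=v_3+sv_4,\qquad y_2'=-v_3-v_4,\\[1mm] z'=w_1y_1^2+w_2y_2^2+w_3(x_1-x_2)^2+w_4(rx_1-x_2)^2-w_3\,x_1^p\,(y_1+y_2)^2 .\end{cases} \tag{8}$$

The substitution $a_j=(1+u_j)/2$, $b_j=(1+u_{j+4})/2$ puts it in the form (1), with polynomial vector fields of degree at most $p+2$. Let $e_z$ be the last coordinate vector.

**Theorem 4.1 (Systems of a given order)** *Assume that $2\mu>p$ and set*

$$k=3+\frac{2p\mu}{2\mu-p}.$$

*Then the reachable sets of (8) satisfy, for all small $t>0$,*

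$$c\,t^kB\subset R(t)\subset\{z\ge-Ct^k\}.$$

*In particular $k^*=\operatorname{ord}(-e_z)=k$.*

**Proof (of Theorem 1.2)** For $p=1$ and $\mu\ge1$ the number $k=4+1/(2\mu-1)$ runs over $(4,5]$. For $p=2$ and $\mu>1$ the number $k=5+2/(\mu-1)$ runs over $(5,\infty)$. Example 1 provides the orders $1,2,3,4$. By Proposition 2.2 the order of a system is the exact order of some nonzero vector. Corollary 3.2 excludes all other finite values. $\square$

**Proof (of Theorem 4.1)** Given a control on $[0,1]$ and its trajectory from zero, set

$$E=\int_0^1\big(w_1y_1^2+w_2y_2^2+w_3(x_1-x_2)^2+w_4(rx_1-x_2)^2\big)\,dt,\qquad G=\int_0^1w_3\,x_1^p(y_1+y_2)^2dt .$$

When the control is rescaled to $[0,T]$, the end values of $x$ and $y$ are multiplied by $T$, and

$$z(T)=T^3\,(E-T^pG). \tag{9}$$

Every control on $[0,T]$ arises in this way. Put $\theta=p/(2\mu)<1$, so that $k=3+p/(1-\theta)$.

*Step 1: the outer estimate.* The function $\varphi(\xi)=|\xi|^{\mu-1}\xi$ is $C^1$ and satisfies $\varphi(r\xi)=s\varphi(\xi)$. Hence the quantity

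$$I=\varphi(x_1)y_1+\varphi(x_2)y_2$$

has the derivative

$$I'=\varphi'(x_1)y_1v_1+\varphi'(x_2)y_2v_2+\big(\varphi(x_1)-\varphi(x_2)\big)v_3+\big(\varphi(rx_1)-\varphi(x_2)\big)v_4 .$$

On $[0,1]$ the variables $x,y$ are bounded independently of the control, and $|v_j|\le w_j\le2$. Therefore

$$|I'|\le C\big(w_1|y_1|+w_2|y_2|+w_3|x_1-x_2|+w_4|rx_1-x_2|\big).$$

The Cauchy–Schwarz inequality gives $|I|\le C\sqrt E$ on $[0,1]$. Since $\varphi(x_1)(y_1+y_2)=I+(\varphi(x_1)-\varphi(x_2))y_2$ and $\theta<1$, we obtain

$$|x_1|^p(y_1+y_2)^2\le C\,|\varphi(x_1)(y_1+y_2)|^{2\theta}\le C\big(E+(x_1-x_2)^2\big)^\theta .$$

Hölder's inequality for the measure $w_3\,dt$ now yields $G\le CE^\theta$. By (9),

$$z(T)\ge T^3\min_{E\ge0}\,(E-CT^pE^\theta)\ge-C\,T^{3+p/(1-\theta)}=-CT^k .$$

*Step 2: a cycle without penalty.* By a *move* $j$ we mean a time interval on which $v_j=\pm1$, $w_j=1$ and $w_i=0$ for $i\neq j$. Write $P(\xi,\eta)$ for the point $(x_1,x_2,y_1,y_2)=(\xi,\xi,0,\eta)$. For $\xi,\eta>0$, the moves $1,4,2,3$ give

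$$(\xi,\xi,0,\eta)\to\Big(\frac\xi r,\xi,0,\eta\Big)\to\Big(\frac\xi r,\xi,s\eta,0\Big)\to\Big(\frac\xi r,\frac\xi r,s\eta,0\Big)\to\Big(\frac\xi r,\frac\xi r,0,s\eta\Big).$$

During these moves we have, respectively, $y_1=0$, $rx_1=x_2$, $y_2=0$ and $x_1=x_2$. So the cycle leads from $P(\xi,\eta)$ to $P(\xi/r,s\eta)$ and contributes nothing to $E$. It takes time at most $2\xi+(1+s)\eta$.

*Step 3: a closed loop.* Let $\gamma>0$ and let $N\ge0$ be an integer. Starting from zero, use moves 3 and 4 to bring $y$ to $(0,\gamma s^{-N})$. This is possible because $s\ne1$, and it has no penalty because $x=0$. Next bring $x_1$ to $\gamma$, again without penalty. Then bring $x_2$ to $\gamma$, with penalty $\gamma^3s^{-2N}$. Finally perform $N$ cycles, which lead from $P(\gamma,\gamma s^{-N})$ to $P(\gamma r^{-N},\gamma)$.

Summing two geometric series, we see that all this takes time at most $C\gamma$, with $C$ independent of $N$. Fix $\gamma$ so that $C\gamma\le1/4$.

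Stay at $P(\gamma r^{-N},\gamma)$ for a time $1/2$, with $a_3=b_3=1$ and all other controls zero. Then retrace the moves back to $x=y=0$, and take all controls equal to zero until time 1. Since $x_1\ge0$ throughout, the integrand of $G$ is nonnegative, and

$$E=2\gamma^3r^{-2\mu N},\qquad G\ge\gamma^{p+2}r^{-pN}. \tag{10}$$

*Step 4: the inner estimate.* For small $T$ let $N$ be the least nonnegative integer such that

$$2\gamma^3r^{-(2\mu-p)N}\le\tfrac12\gamma^{p+2}T^p .$$

Then $r^{-N}\ge cT^{p/(2\mu-p)}$. From (9) and (10),

$$z(T)\le-\tfrac12\gamma^{p+2}\,T^{3+p}\,r^{-pN}\le-cT^k .$$

Multiply all the $a_j,b_j$ by $\tau\in[0,1]$. The curve $(x,y)$ remains closed, while $z(T)$ depends continuously on $\tau$ and vanishes at $\tau=0$. Hence $-cT^ke_z\in R(T)$ for all small $T$, and so $-ce_z\in R^k$.

For a fixed $N$, (9) shows that $Ee_z\in R^3$ with $E>0$. The subspace $\{z=0\}$ is $V_1$, which lies in $\mathbb R_+R^1$. By (3), $\mathbb R_+R^k=\mathbb R^5$, and Theorem 1.1 gives the inner estimate.

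Finally, the outer estimate shows that $-e_z\notin R^{k'}$ for $k'<k$. $\square$

**Remark** For $p=1$, $r=2$, $s=3$, system (8) is cubic with rational coefficients, and

$$k^*=4+\frac{\ln2}{\ln(9/2)}=4.46\ldots$$

This number is transcendental by the Gelfond–Schneider theorem.

**Remark** The construction uses several inputs. Theorem 3.1 applies to single input systems as well, but we do not determine which orders above 4 they can have.

## 5 Prescribing the order function

By Proposition 2.2, the restriction of $\operatorname{ord}$ to a subspace has closed convex conical sublevel sets. We now prove a converse.

**Theorem 5.1 (Realization Theorem)** *Let $\kappa:\mathbb R^d\setminus\{0\}\to[0,\Lambda]$, $\Lambda<\infty$, be a semialgebraic function such that*

$$K_\lambda=\{w\ne0\mid\kappa(w)\le\lambda\}\cup\{0\}$$

*is a closed convex cone for every $\lambda\in\mathbb R$. Then there exist integers $n_0,k_0$ and a polynomial system (1) of finite order on $\mathbb R^{n_0}\times\mathbb R^d$ such that*

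$$\operatorname{ord}(0,w)=k_0+\kappa(w)\qquad\text{for all } w\ne0 .$$

**Corollary 5.2** *There is a small time locally controllable polynomial system for which every number in some interval $[k_0,k_0+1]$ is the exact order of a variation.*

**Proof** Take $d=2$ and $\kappa(w)=\min\{1,\,1-w_1/|w|\}$. For $0\le\lambda<1$ the set $K_\lambda$ is the sector $\{w_1\ge(1-\lambda)|w|\}$, and for $\lambda\ge1$ it is the plane. $\square$

The first step towards the theorem is to encode $\kappa$ by homogeneous polynomials.

**Lemma 5.3** *On some space $\mathbb R^l$ there exist a nonconstant homogeneous polynomial $P$, a quadratic form $q\ge0$ and a homogeneous quadratic map $g:\mathbb R^l\to\mathbb R^d$ such that $(g,q)$ maps the set $\Theta=\{\theta\mid|\theta|=1,\ P(\theta)=0\}$ onto*

$$\{(w,\lambda)\mid |w|=1,\ \kappa(w)\le\lambda\le\Lambda\}.$$

**Proof** The function $\kappa$ is lower semicontinuous, so the semialgebraic set

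$$\Gamma=\{(w,\tau)\mid|w|=1,\ \kappa(w)\le\tau^2\le\Lambda\}$$

is compact. A closed semialgebraic set is a finite union of sets defined by finitely many nonstrict polynomial inequalities [5, Theorem 2.7.2]. Write $\Gamma=\bigcup_i\bigcap_j\{p_{ij}\ge0\}$, with the same range of $j$ for every $i$. In the variables $\zeta=(w,\tau,(\sigma_j))$ define

$$p(\zeta)=\prod_i\sum_j\big(p_{ij}(w,\tau)-\sigma_j^2\big)^2 .$$

The zero set $Z$ of $p$ is compact and projects onto $\Gamma$. Choose $L>0$ with $1+|\zeta|^2\le L^2$ on $Z$. Let $e=\deg p\ge4$ and let $\tilde p(y_0,\zeta)=y_0^e\,p(\zeta/y_0)$ be the homogenization of $p$. For $y=(y_0,\zeta,y_*)$, with $y_0,y_*\in\mathbb R$, put

$$P(y)=\tilde p(y_0,\zeta)^2+\big(|y|^2-L^2y_0^2\big)^2|y|^{2e-4},\qquad g(y)=L^2y_0\,w,\qquad q(y)=L^2\tau^2 .$$

A unit vector $y$ belongs to $\Theta$ if and only if $y_0=\pm1/L$ and $\zeta/y_0\in Z$. By the choice of $L$, every point of $Z$ arises in this way for a suitable $y_*$. On $\Theta$ we have $g=w/y_0$ and $q=(\tau/y_0)^2$. $\square$

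**Proof (of Theorem 5.1)** *Step 1: the system.* By the Łojasiewicz inequality [5, Corollary 2.6.7] there is $\alpha>0$ such that

$$\operatorname{dist}(\theta,\Theta)\le C|P(\theta)|^\alpha\qquad\text{for }|\theta|=1. \tag{11}$$

Put $\beta=(1+\Lambda)/\alpha$ and $W_0=5+4\deg P$. Choose an integer $D\ge2$ such that

$$W:=4D+9\ \ge\ W_0+2\beta .$$

Set $M=W-15>0$ and $k_0=W+1$, and fix an odd integer $N\ge k_0+\Lambda$. For $\lambda>-1$ let

$$\nu(\lambda)=1+\frac M{1+\lambda}.$$

This function is strictly decreasing, and

$$(1+\lambda)\,\nu(\lambda)=k_0+\lambda-15. \tag{12}$$

The state variables are $x,\xi,z\in\mathbb R$, $y,\eta\in\mathbb R^l$ and $w\in\mathbb R^d$. With $S(y)=|y|^2+q(y)$, define the polynomial map

$$\omega=3S(y)\,x\,\eta+\big(S(y)+M|y|^2\big)\,\xi\,y\ \in\mathbb R^l .$$

The system, with controls $(u_0,u)\in[-1,1]^{1+l}$, is

$$\begin{cases}x'=\xi,\qquad\xi'=u_0,\qquad y'=\eta,\qquad\eta'=u,\\ z'=|\omega|^2+x^2P(y)^2-x^N,\\ w'=x^2|y|^{2D}g(y).\end{cases} \tag{13}$$

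For a trajectory from zero on $[0,1]$, write $\rho=x^2|y|^{2D+2}$, and $\theta=y/|y|$ where $y\ne0$. Set

$$E=\int_0^1|\omega|^2dt,\qquad F=\int_0^1x^2P(y)^2dt,\qquad G=\int_{\{y\neq0\}}\rho\,g(\theta)\,dt .$$

Rescaling the control to $[0,T]$ multiplies $\xi,\eta$ by $T$ and $x,y$ by $T^2$. Hence, uniformly in the control,

$$z(T)=T^{15}E+T^{W_0}F+O(T^{2N+1}),\qquad w(T)=T^WG. \tag{14}$$

The remainder is $o(T^k)$ for every $k\le k_0+\Lambda+1$.

*Step 2: an estimate along every trajectory.* We claim that at each time in $[0,1]$ at which $y\neq0$,

$$\rho\le C\,E^{1/\nu(q(\theta))}. \tag{15}$$

Let $h(y)=\nu(q(y/|y|))=1+M|y|^2/S(y)$. This function is smooth away from zero and homogeneous of degree zero. Its values lie in a compact subinterval of $(1,\infty)$. Moreover

$$\omega=S(y)\big(3x\eta+h(y)\,\xi y\big),\qquad\langle\nabla h(y),y\rangle=0,\qquad|\nabla h(y)|\le C/|y| .$$

Put $J=|x|^{h(y)}|y|^3$, with $J=0$ when $y=0$. It is continuous along the trajectory. Where $J>0$, logarithmic differentiation gives

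$$J'=\frac{J}{S(y)\,x}\Big\langle\frac y{|y|^2}+\frac{\ln|x|}3\,\nabla h(y),\ \omega\Big\rangle .$$

Since $S(y)\ge|y|^2$ and $|x|\le1$, we get

$$|J'|\le C\,|x|^{h(y)-1}\big(1+\big|\ln|x|\big|\big)\,|\omega|\le C|\omega| .$$

Integrating from the last zero of $J$, we obtain $J\le C\sqrt E$. As $y$ is bounded and $2D+2\ge6$, we have $\rho\le Cx^2|y|^{6/h}=CJ^{2/h}$. This proves (15).

*Step 3: the lower bound for the order.* Suppose that $\bar w\neq0$ and $\operatorname{ord}(0,\bar w)<k_0+\kappa(\bar w)$. By (3) there are numbers $-1<\lambda<\lambda'<\kappa(\bar w)$ such that $(0,\bar w)\in R^k$ for $k=k_0+\lambda$. Since $E,F\ge0$, (14) and (12) provide controls, one for each small $T$, with

$$E=o\big(T^{(1+\lambda)\nu(\lambda)}\big),\qquad F=o\big(T^{k-W_0}\big),\qquad G=T^{1+\lambda}(\bar w+o(1)). \tag{16}$$

We divide the times at which $y\ne0$ into three sets.

On the first set, $q(\theta)\ge\lambda$. Then $\nu(q(\theta))\le\nu(\lambda)$. As $E\le1$ for small $T$, (15) gives $\rho\le CE^{1/\nu(\lambda)}=o(T^{1+\lambda})$ uniformly on this set.

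On the second set, $q(\theta)<\lambda$ and $|P(\theta)|\ge T^\beta$. The inequality $W\ge W_0$ means that $D+1\ge\deg P$. Hence $\rho\le CT^{-2\beta}x^2P(y)^2$ on this set, and the integral of $\rho$ over it is at most

$$CT^{-2\beta}F=o(T^{k-W})=o(T^{1+\lambda}).$$

On the third set, $q(\theta)<\lambda$ and $|P(\theta)|<T^\beta$. By (11), $\theta$ lies within $CT^{1+\Lambda}$ of a point $\theta'\in\Theta$. For small $T$ we have $q(\theta')\le\lambda'$, so $g(\theta')\in K_{\lambda'}$ by Lemma 5.3. Thus, uniformly on this set,

$$\operatorname{dist}(g(\theta),K_{\lambda'})\le CT^{1+\Lambda}=o(T^{1+\lambda}).$$

The distance to a convex cone is sublinear, and $\rho$ and $g(\theta)$ are bounded. The three estimates therefore give

$$\operatorname{dist}(G,K_{\lambda'})\le\int_{\{y\ne0\}}\rho\,\operatorname{dist}(g(\theta),K_{\lambda'})\,dt=o(T^{1+\lambda}).$$

By (16), $\bar w\in K_{\lambda'}$. This contradicts $\lambda'<\kappa(\bar w)$.

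*Step 4: the upper bound for the order.* Both $\kappa$ and $\operatorname{ord}$ are constant on open rays, so let $|\bar w|=1$. Choose $\theta\in\Theta$ with $g(\theta)=\bar w$ and $q(\theta)=\kappa(\bar w)$, and put $\bar\nu=\nu(\kappa(\bar w))$. Let $\kappa(\bar w)<\lambda<\Lambda+1$ and $k=k_0+\lambda$. Since $\bar\nu>\nu(\lambda)$, (12) allows us to choose $\gamma$ with

$$0<\gamma<1+\lambda,\qquad\gamma\bar\nu>k-15 .$$

Fix smooth functions $\chi_1,\chi_2,\psi:[0,1]\to[0,1]$ with supports in $(0,1)$ such that $\chi_1=1$ on the support of $\chi_2$, $\chi_2=1$ on the support of $\psi$, and $\psi=1$ on an interval of positive length. For small $T$ and for $\tau\in[0,1]$, put $\ell=\frac\gamma2\ln(1/T)$, $\varepsilon=c\,\ell^{-2}$ and

$$x=\varepsilon\,\chi_1\,e^{-\ell\psi},\qquad y=\tau\varepsilon\,\chi_2\,e^{-\bar\nu\ell(1-\psi)/3}\,\theta .$$

If $c$ is small, then $|x''|\le1$ and $|y''|\le1$. So these functions come from an admissible control on $[0,1]$, and $x,\xi,y,\eta$ vanish at both ends.

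Since $P(\theta)=0$, we have $F=0$. On the support of $\chi_2$ we have $\xi=-\ell\psi'x$. The terms containing $\psi'$ therefore cancel in $3x\eta+\bar\nu\xi y$, and

$$\omega=3S(y)\,x\,\tau\varepsilon\,\chi_2'\,e^{-\bar\nu\ell(1-\psi)/3}\,\theta .$$

Where $\chi_2'\ne0$ we have $\psi=0$, and hence $S(y)\le Ce^{-2\bar\nu\ell/3}$. It follows that $|\omega|\le Ce^{-\bar\nu\ell}$ everywhere, and that

$$E\le CT^{\gamma\bar\nu}=o(T^{k-15})$$

uniformly in $\tau$.

On the other hand, $G=\big(\int_0^1\rho\,dt\big)\bar w$. For $\tau=1$, integration over the interval where $\psi=1$ gives

$$\int_0^1\rho\,dt\ge c\,\varepsilon^{2D+4}\,T^\gamma\ge T^{1+\lambda}$$

for small $T$, because $\varepsilon$ decreases only logarithmically. We may thus choose $\tau$ so that $G=T^{1+\lambda}\bar w$. By (14), $w(T)=T^k\bar w$ and $z(T)=o(T^k)$. Hence $(0,\bar w)\in R^k$. Letting $\lambda$ decrease to $\kappa(\bar w)$, we obtain $\operatorname{ord}(0,\bar w)\le k_0+\kappa(\bar w)$.

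*Step 5: the order of (13) is finite.* The variables $(x,\xi)$ and $(y,\eta)$ form double integrators, while $z(T)$ and $w(T)$ are always $o(T^3)$ by (14). So the corresponding coordinate directions, with either sign, have order at most 3. The loops $x=\pm c\chi_1$, $y\equiv0$ change only $z$, by $\mp c'T^{2N+1}$ with $c'>0$, since $N$ is odd. So $\operatorname{ord}(\pm e_z)\le2N+1$. The directions $(0,w)$ were treated in Step 4. Proposition 2.2 gives $k^*<\infty$. $\square$

## 6 Applications

### 6.1 Hölder exponents of the minimal time function

Let $\mathcal T(x)=\inf\{t\mid x\in R(t)\}$. Define its Hölder exponent at zero as the supremum of all $\alpha\geq 0$ such that $\mathcal T(x)=O(|x|^\alpha)$ as $x\to0$.

**Theorem 6.1** *The positive Hölder exponents at zero of minimal time functions of smooth systems (1) form the set*

$$\big(0,\tfrac14\big]\cup\big\{\tfrac13,\tfrac12,1\big\}.$$

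*The same is true for polynomial systems. Moreover, if $\mathcal T(x)=O(|x|^\alpha)$ for some $\alpha>1/4$, then $\mathcal T(x)=O(|x|^{1/3})$.*

**Proof** Since $R$ is increasing, (2) is equivalent to $\mathcal T(x)=O(|x|^{1/k})$. So a positive Hölder exponent is equal to $1/k^*$. Apply Theorem 1.2 and Corollary 3.2. $\square$

### 6.2 Reachable sets and tame geometry

An irrational order cannot occur when the graph of $R$ is subanalytic. One might still hope to describe the reachable sets of polynomial systems by adding real power functions to the subanalytic category. A continuum of orders rules this out.

**Theorem 6.2** *For the system constructed in Corollary 5.2 and every small $t_0>0$, the set $\{(t,x)\mid0\le t\le t_0,\ x\in R(t)\}$ is not definable in any polynomially bounded o-minimal expansion of the real field.*

**Proof** We use the theorem on piecewise uniform asymptotics in such a structure (see [7], [8]). It states that for a definable family of functions $\phi_a$ on $(0,1)$ there is a finite set $A\subset\mathbb R$ with the following property: as $\rho\to0+$, each $\phi_a(\rho)$ is either eventually zero, or asymptotic to $c\rho^\gamma$ with $c\ne0$ and $\gamma\in A$.

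Suppose that the set in the statement is definable. For $|v|=1$ and $0<\varepsilon<1$, let $\phi_{v,\varepsilon}(\rho)$ be the least $t\le t_0$ such that $R(t)$ meets $\rho(v+\varepsilon B)$, or $t_0$ if there is none. This is a definable family. Its members are positive, and they tend to zero with $\rho$ because the system is small time locally controllable. Their exponents $\gamma(v,\varepsilon)$ are thus positive and lie in a finite set.

Now $v\in R^k$ if and only if, for every $\varepsilon$, we have $\phi_{v,\varepsilon}(\rho)\le\rho^{1/k}$ for all small $\rho$. Hence $\operatorname{ord}(v)=\max_\varepsilon1/\gamma(v,\varepsilon)$ takes only finitely many values. This contradicts Corollary 5.2. $\square$

**Remark** High order variations are also used to estimate the Hölder metric regularity of general set-valued maps [10], [11]. Theorems 4.1 and 5.1 show that real orders are needed to describe these variations even when the map is generated by a polynomial control system.
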